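# The Price of Graph Size in Graph Neural Network Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret exponent of graph neural network bandits does not depend on the number of nodes $N$. This is proved for rewards of bounded kernel norm, while the supporting experiments generate rewards from a Gaussian process with the graph neural tangent kernel (GNTK). We determine the optimal Bayesian regret under this prior on the hardest graph domain. For every fixed feature dimension $d\ge2$, every horizon $T$ and every $N$, it equals

$$\min\Big\{N^{\frac{2d+1}{4}}\sqrt T,\ \ N^{\frac{6d-5}{2(d-1)(2d+1)}}\,T^{\frac{2d-1}{2d+1}},\ \ T^{\frac{4d-3}{4d-2}}\Big\}$$

up to powers of $\log T$. The known exponent $\frac{2d-1}{2d}$ can therefore be lowered to $\frac12$, at the unavoidable price $N^{(2d+1)/4}$. No bound that is independent of $N$ can reach the known exponent. The lower bound builds a graph domain from a random code. The matching upper bound rests on a container theorem for near-optimal graphs.

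## 1 Introduction

Kassraie, Krause and Bogunovic [1] study bandit optimization over a finite set $\mathcal G$ of graphs. Their reward averages one function over the aggregated features of all nodes. When its norm in the reproducing kernel Hilbert space (RKHS) of the GNTK is bounded, their regret bound is $\tilde O(T^{\frac{2d-1}{2d}}\sqrt{\log|\mathcal G|})$. Its main feature is that $N$ does not appear.

Their experiments test this scalability on rewards drawn from $\mathrm{GP}(0,k_{\rm GNN})$, conditioned on five random observations. As they note, such draws fall outside their RKHS assumption. This raises two questions about the rewards that the model itself generates. How far can the exponent of $T$ be lowered? Does independence of $N$ survive?

We answer both with matching bounds. Although all nodes share one unknown function, the price of $\sqrt T$ regret is a power of $N$ whose degree grows with the feature dimension.

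**Related Work.** Wu and Amini [2] analyze Thompson sampling in the bounded-norm model of [1]. Lower bounds for bounded-norm kernel bandits are known for Matérn kernels [3] and for general continuous kernels [4]. They use adversarially chosen rewards and do not transfer to a Gaussian prior.

Under a Gaussian prior, the standard bound is $\tilde O(\sqrt{T\gamma_T\log|\mathcal G|})$, where $\gamma_T$ is the maximum information gain [5, 6]. With the bound on $\gamma_T$ from [1] and a discretization of the features, this gives $\tilde O(\sqrt N\,T^{\frac{2d-1}{2d}})$, which is vacuous once $N\ge T^{1/d}$. Regret $\tilde O(\sqrt T)$ is known for smooth one-dimensional priors [7], Brownian motion [8] and sufficiently smooth Matérn priors [9]. In these works an action is a single point. Sandberg et al. [10] allow sets of points, but observe each point separately. The classical lower bound for linear bandits [11] corresponds to the case $K=1$ of our construction, and gives at most $N\sqrt T$.

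Our proofs borrow several ideas. The hard domain imitates the random energy model [12] and its multiple valleys [13]. Raising one random weight to control near-optimal solutions comes from the isolation lemma and winner-gap arguments [14, 15, 16]; see [17] for recent work on such solutions. Indexing containers by short fingerprints comes from the container method [18, 19]. Settling for a near-optimal target that is cheaper to learn is known as satisficing [20]. Our algorithm keeps the maximum-variance episodes of [1].

**Main Contributions.** We construct graph domains that force the regret stated in the abstract (Theorem 4.2). We prove that, in every domain, the heavily occupied regions of near-optimal graphs fit into few small containers (Theorem 4.3 and Lemma 4.4). This yields an algorithm that matches the lower bound for all $N$ and $T$ (Theorem 4.5).

## 2 Problem Statement

At step $t$ the learner selects $G_t\in\mathcal G$ and observes $y_t=f(G_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$. Any other fixed noise variance changes only constants. The regret is $R_T=\sum_{t\le T}(\max_{\mathcal G}f-f(G_t))$.

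**Graph Domain.** As in [1], $\mathcal G$ is a known finite set of graphs with $N$ nodes and features in $\mathbb R^d$. The aggregated feature $\bar h_{G,i}$ is the normalized sum of the features over the closed neighborhood of node $i$. It lies on the sphere $\mathbb S=\mathbb S^{d-1}$, whose dimension we denote by $p=d-1\ge1$. Set

$$\mu_G=\frac1N\sum_{i=1}^N\delta_{\bar h_{G,i}},$$

and write $\mu(g)=\int g\,d\mu$.

**Reward Model.** Let $k_{\rm NN}$ be the tangent kernel of a ReLU network with $L\ge2$ hidden layers, normalized so that $k_{\rm NN}(x,x)=1$. The GNTK is $k_{\rm GNN}(G,G')=\iint k_{\rm NN}\,d\mu_G\,d\mu_{G'}$ [1, Proposition 3.1]. We draw $f\sim\mathrm{GP}(0,k_{\rm GNN})$. Equivalently,

$$f(G)=\mu_G(g),\qquad g\sim\mathrm{GP}(0,k_{\rm NN}).$$

We study

$$\mathrm{BR}(T,N)=\sup_{\mathcal G}\ \inf_{\text{learner}}\ \mathbb E R_T,$$

where the domain is fixed before $g$ is drawn. Throughout, $T\ge2$. Constants $c,C>0$ depend only on $d$ and $L$, and may change between lines. The notation $\tilde O$ hides such constants and powers of $\log T$, but nothing that depends on $N$ or $|\mathcal G|$.

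## 3 The Graph Neural Tangent Prior

The field $g$ behaves like a sum, over dyadic scales $r$, of independent bumps with width $r$ and height $\sqrt r$. The following proposition is all that we use about it. The proof is in Appendix A.

**Proposition 3.1.**

1. $\mathbb E(g(x)-g(y))^2\le C\|x-y\|$ for all $x,y\in\mathbb S$.
2. There are families $\Psi_0,\Psi_1,\dots$ of functions on $\mathbb S$ such that every finitely supported signed measure $\nu$ satisfies
$$\operatorname{Var}\nu(g)\le C\sum_{j\ge0}2^{-j}\sum_{\psi\in\Psi_j}\nu(\psi)^2.$$
Each $\psi\in\Psi_j$ is bounded by $C$ and supported in a ball of radius $C2^{-j}$. Each ball of radius $2^{-j}$ meets at most $C$ of these supports.
3. Fix $\phi\in C_c^\infty(\mathbb R^d)$. There is $c_\phi>0$ such that, for all $r\le1$ and all $r$-separated $x_1,\dots,x_m\in\mathbb R^d$,
$$g\overset{\rm law}=g_0+c_\phi\sqrt r\sum_{i}w_i\,\phi\big((\cdot-x_i)/r\big).$$
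Here $g_0$ is a centered Gaussian process, and the $w_i$ are standard normals, independent of each other and of $g_0$.

A *cell* of level $j$ is a nonempty intersection of $\mathbb S$ with a half-open dyadic cube of side $2^{-j}$. These cells form a partition $\mathcal D_j$ of $\mathbb S$, with $|\mathcal D_j|\le C2^{jp}$.

## 4 Bayesian GNN Bandits

Let $\mathrm{rate}(T,N)$ be the minimum displayed in the abstract.

**Theorem 4.1 (Optimal Bayesian Regret).** For all $d\ge2$, $N\ge1$ and $T\ge2$,

$$c\,(\log T)^{-\frac{2d-3}{4}}\,\mathrm{rate}(T,N)\ \le\ \mathrm{BR}(T,N)\ \le\ \tilde O\big(\mathrm{rate}(T,N)\big).$$

If $N\ge T^{\frac{d-1}{2d-1}}$, the lower bound holds without the logarithm.

| Graph size | Optimal regret |
|---|---|
| $N\le T^{b_1}$ | $N^{\frac{2d+1}4}\sqrt T$ |
| $T^{b_1}\le N\le T^{b_2}$ | $N^{\frac{6d-5}{2(d-1)(2d+1)}}\,T^{\frac{2d-1}{2d+1}}$ |
| $N\ge T^{b_2}$ | $T^{\frac{4d-3}{4d-2}}$ |

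*Table 1: The three regimes, up to logarithms. Here $b_1=(d+\frac52+\frac1{d-1})^{-1}$ and $b_2=\frac{d-1}{2d-1}$.*

In particular, for $N\asymp T^b$ the rate $\tilde O(T^{\frac{2d-1}{2d}})$ is attainable on all domains if and only if $b\le\frac{(d-1)(2d-1)}{d(6d-5)}$. This does not contradict the bounded-norm theorem of [1]. It shows how far that rate extends to the Gaussian reward model. Appendix D derives Theorem 4.1 from the results below.

### 4.1 Hard Domains

**Theorem 4.2 (Lower Bound).** There is $c_0\in(0,1)$ with the following property. Let $n\le N$ and $K$ be positive integers, and let $\epsilon>0$ satisfy $n(K\epsilon)^{2p}\le c_0$. Suppose that either $K=1$ or $1/c_0\le K\le c_0n/\log(en)$. Then there is a domain of $N$-node graphs on which, for every $T$, every learner has

$$\mathbb ER_T\ge c\min\big\{T\epsilon,\ n^2K^{p-1/2}/\epsilon\big\}.$$

The proof is in Appendix B, and we give the intuition here. Take $n$ clusters of diameter $(K\epsilon)^2$. Each holds $K^p$ *sites* at spacing $r=K\epsilon^2$, and each site is a pair of points. A graph uses one site per cluster, as prescribed by a word of a random code. It may use either point of each site.

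The coarse part of $g$ leaves the best $e^l$ words within about $K\epsilon l/n$ of one another. The fine part reorders them, for a gain of about $\epsilon\sqrt{Kl/n}$. When $l$ is a small multiple of $n/K$, the net gain is of order $\epsilon$. We show that collecting it requires learning a constant fraction of *all* sites, which takes about $n^2K^p/r$ steps. Each such step costs about $\sqrt r$, because the better point of an unexplored site is unknown.

### 4.2 Near-Optimal Graphs

Fix a level $j$ and a threshold $\theta>0$. The *heavy cells* of a graph are $H(G)=\{Q\in\mathcal D_j:\mu_G(Q)\ge\theta\}$. One graph has at most $\theta^{-k}$ ordered $k$-tuples of heavy cells. The next theorem says that all near-optimal graphs together have few more.

**Theorem 4.3 (Tuples of Heavy Cells).** Let $\mathcal G$ be any domain, $k\ge1$ an integer, $s>0$, and $\Lambda\ge\max\{2,\log|\mathcal D_j|\}$. Define

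$$\mathcal T=\bigcup\big\{H(G)^k:\ f(G)\ge\max\nolimits_{\mathcal G}f-s\big\}.$$

If $\theta\ge C\Lambda^22^{j/2}s/k$, then $\mathbb E|\mathcal T|\le(C\Lambda/\theta)^k$.

The permitted slack $s$ grows linearly in $k$. A bound on tuples gives containers through an elementary lemma.

**Lemma 4.4 (Containers).** Let $\mathcal D$ be finite and $\mathcal T\subseteq\mathcal D^k$. There is a nonempty family $\mathcal S(\mathcal T)$ of at most $(2|\mathcal D|)^{k-1}$ subsets of $\mathcal D$, each of size at most $|\mathcal T|^{1/k}$, such that every $H$ with $H^k\subseteq\mathcal T$ lies in one of them.

Both proofs are in Appendix C.1.

### 4.3 Bandit Optimization with Containers

Our algorithm, Container Elimination, divides the posterior variance by four in each episode. Before exploring, it estimates the tuples of Theorem 4.3 at every level, forms their containers, and commits to the most promising one. This may discard the optimal graph. The loss is small because there are few containers, and the exploration is cheap because each container is small.

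For $\epsilon\le1$, set

$$n_\epsilon=\min\{N,\epsilon^{-2p}\},\qquad K_\epsilon=\min\{n_\epsilon,\ n_\epsilon^{-1/(2p)}/\epsilon\}.$$

Both quantities are at least $1$.

**Theorem 4.5 (Upper Bound).** For every domain and every $\epsilon\in[T^{-1/2},1]$, Container Elimination satisfies

$$\mathbb ER_T=\tilde O\big(T\epsilon+n_\epsilon^2K_\epsilon^{p-1/2}/\epsilon\big).$$

The algorithm and the proof are in Appendix C.

## 5 Conclusion

Under the GNTK prior, $\sqrt T$ regret costs a factor $N^{(2d+1)/4}$, and the best exponent that is independent of $N$ is $\frac{4d-3}{4d-2}$. These statements concern the hardest domain, and the Erdős–Rényi domains of [1] may be easier. Our algorithm uses exact posterior computations and is not efficient. Whether a trained network of finite width can attain the same rates remains open.

## References

[1] P. Kassraie, A. Krause, I. Bogunovic. Graph neural network bandits. NeurIPS, 2022.

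[2] S. Wu, A. A. Amini. Graph neural Thompson sampling. arXiv:2406.10686, 2024.

[3] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[4] C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[5] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[6] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.

[7] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.

[8] Z. Wang, V. Y. F. Tan, J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. IEEE Trans. Signal Process., 2022.

[9] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

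[10] J. Sandberg, N. Åkerblom, M. Haghir Chehreghani. Bayesian analysis of combinatorial Gaussian process bandits. arXiv:2312.12676, 2023.

[11] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[12] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[13] S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.

[14] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[15] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[16] H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. FOCS, 2009.

[17] S. Chatterjee, S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

[18] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc., 2015.

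[19] D. Saxton, A. Thomason. Hypergraph containers. Invent. Math., 2015.

[20] D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. Math. Oper. Res., 2022.

[21] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[22] Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[24] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

---

# Supplementary Material

## A Properties of the Prior

**Proof of Proposition 3.1.** On spherical harmonics of degree $l$, both $k_{\rm NN}$ and the Laplace kernel $e^{-\|x-y\|}$ have eigenvalues of exact order $l^{-d}$, for both parities of $l$ [21, Corollary 3 and Section 3.3].

No eigenvalue vanishes. The kernel $k_{\rm NN}$ is a power series in $x^\top y$ with nonnegative coefficients, infinitely many of each parity being positive. The RKHS of the Laplace kernel is the restriction of $H^{(d+1)/2}(\mathbb R^d)$ to $\mathbb S$, and contains all polynomials.

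Hence the RKHS $\mathcal H$ of $k_{\rm NN}$ is this same restriction, with an equivalent norm. Recall that

$$\operatorname{Var}\nu(g)=\sup\{\nu(h)^2:\|h\|_{\mathcal H}\le1\}.\tag{A.1}$$

Part 1 follows by comparison with the Laplace kernel.

For part 2, take a sufficiently regular, compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$, with the scaling functions placed in level $0$. Write its level-$j$ elements as $2^{jd/2}\psi$, so that the functions $\psi$ are uniformly bounded. Keep those that do not vanish on $\mathbb S$. The coefficients $h_\psi$ of a function $h$ satisfy $\sum_j2^{j(d+1)}\sum_\psi h_\psi^2\le C\|h\|^2_{H^{(d+1)/2}}$ [22]. Apply Cauchy–Schwarz to $\nu(h)=\sum h_\psi2^{jd/2}\nu(\psi)$ and use (A.1).

For part 3, let $\phi_i=\phi((\cdot-x_i)/r)$ and $h=\sum_ia_i\phi_i$. The supports have bounded overlap, so $\|h\|_{H^l}\le Cr^{d/2-l}\|a\|_2$ for $l=0$ and $l=d+1$. Therefore

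$$\|h\|_{H^{(d+1)/2}}^2\le\|h\|_{L^2}\|h\|_{H^{d+1}}\le Cr^{-1}\|a\|_2^2.$$

By (A.1), $\operatorname{Var}\nu(g)\ge c_\phi^2r\sum_i\nu(\phi_i)^2$. Thus $k_{\rm NN}-c_\phi^2r\sum_i\phi_i\otimes\phi_i$ is positive semidefinite, and we take it as the covariance of $g_0$. ∎

We also use four standard inequalities [23].

- **Gaussian concentration.** The maximum of finitely many jointly Gaussian variables with variances at most $v$ deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/2v}$.
- **Sudakov.** There is a universal $a_0\in(0,1]$ such that $j$ centered jointly Gaussian variables with pairwise $\mathbb E(X-X')^2\ge v$ have expected maximum at least $a_0\sqrt{v\log j}$.
- **Dudley.** Consider a centered Gaussian process satisfying Proposition 3.1(1). Its expected oscillation on a set of diameter $\rho$ is at most $C\sqrt\rho$. Its expected modulus of continuity at distance $\rho\le1$ is at most $C\sqrt{\rho\log(e/\rho)}$. Together with concentration, this gives $\mathbb E\sup g^2\le C$.
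- **Talagrand.** On a product probability space, let $d_{\rm T}(x,A)=\sup_{\|u\|_2\le1}\inf_{x'\in A}\sum_i|u_i|\mathbf 1\{x_i\ne x_i'\}$. Then $\mathbb P(A)\,\mathbb P(d_{\rm T}(\cdot,A)\ge t)\le e^{-t^2/4}$.

## B Proof of Theorem 4.2

**Step 1 (The domain).** Let $r=K\epsilon^2$, $\rho=Kr$ and $M=K^p$. We choose points $x^\pm_q\in\mathbb S$, indexed by sites $q=(i,m)\in[n]\times[M]$, with three properties:

- all $2nM$ points are $r$-separated;
- $\|x_q^+-x_q^-\|\le Cr$;
- each cluster $\{x^\pm_{(i,m)}:m\in[M]\}$ has diameter at most $C\rho$.

To obtain them, take a grid of spacing $r$ in $[0,1/(2\sqrt p)]^p$. Since $n\rho^p\le c_0$, it contains $n$ disjoint blocks of $2K\times K\times\dots\times K$ points. Pair adjacent points, and lift them to the upper hemisphere.

Let $\mathcal C\subseteq[M]^n$ be a code, chosen below. We identify a word $a$ with its set of sites $\{(i,a_i)\}$, and write $\mathbf 1_a\in\{0,1\}^{nM}$ for its indicator. For $a\in\mathcal C$ and signs $\sigma=(\sigma_q)_{q\in a}$, the graph $G(a,\sigma)$ has $\lfloor N/n\rfloor$ aggregated features at each point $x_q^{\sigma_q}$. Its remaining features lie at the south pole. The domain consists of all these graphs.

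Edgeless graphs realize these features. So does any topology whose adjacency matrix $A$ has $A+I$ invertible, such as a star with $N\ge3$ nodes.

Let $\kappa=n\lfloor N/n\rfloor/N\in[\frac12,1]$. Apply Proposition 3.1(3) with $\phi(0)=1$ and $\phi$ supported in the ball of radius $1/2$. After rotating the two normals of each site,

$$\kappa g(x_q^\pm)=\kappa g_0(x_q^\pm)+\tau(w_q\pm w_q'),\qquad\tau\asymp\sqrt r,\quad\tau\le\tfrac12.$$

Here all $w_q,w'_q$ are independent standard normals, independent of $g_0$. Define

$$\tilde g(x_q^\pm)=\kappa g_0(x_q^\pm)\pm\tau w_q',\qquad z_q=\frac{\tilde g(x_q^+)-\tilde g(x_q^-)}{2\tau}=b_q+w_q'.$$

The variable $b_q$ depends only on $g_0$. The increments of $g_0$ and $\tilde g$ have no larger variance than those of $g$. In particular, $\mathbb Eb_q^2\le C$. Set

$$V(a)=\frac1n\sum_{q\in a}\max_\pm\tilde g(x_q^\pm),\qquad U(a)=\frac\tau n\sum_{q\in a}w_q.$$

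Up to a term that depends only on $g_0$,

$$f(G(a,\sigma))=V(a)+U(a)-\frac{2\tau}n\sum_{q\in a}|z_q|\,\mathbf 1\{\sigma_q\neq\operatorname{sign}z_q\}.\tag{B.1}$$

Write $a^t$ for the word played at step $t$. The regret at that step is $\max_{\mathcal C}(V+U)-(V+U)(a^t)$, plus the nonnegative sign penalties in (B.1).

**Step 2 (Exploration incurs sign penalties).** Let $N_q$ be the number of steps $t\le T$ with $q\in a^t$. We claim that, for every $\eta\in(0,1)$,

$$\mathbb E\sum_q\min\{1,\tau^2N_q/n^2\}\le\eta nM+C_\eta\frac\tau n\,\mathbb ER_T.\tag{B.2}$$

Fix $q$. Condition on $g_0$, $w$, the other coordinates of $w'$, the value $|z_q|$, and the learner's random seed. For some $B=B(\eta)\ge1$, with probability at least $1-\eta/2$ we have $|b_q|\le B$ and $1/B\le|z_q|\le B$. Suppose this holds. Then each sign of $z_q$ has conditional probability at least $\pi_0=(1+e^{2B^2})^{-1}$. Let $\mathbb P_\pm$ be the laws of the interaction under the two signs.

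Put $\ell=\lceil(\eta n/(2B\tau))^2\rceil$, which is at most $n^2/\tau^2$. For $l\le\ell$, let $A_l^\pm$ be the event that an $l$-th visit to $q$ occurs by time $T$ and uses the sign $\pm$. Before that visit, at most $\ell-1$ observations involve $q$. Their means under $\mathbb P_+$ and $\mathbb P_-$ differ by at most $2B\tau/n$. The chain rule for relative entropy and Pinsker's inequality give $|\mathbb P_+(A_l^\pm)-\mathbb P_-(A_l^\pm)|\le\eta/2$. Hence, conditionally,

$$\mathbb P(N_q\ge l)\le\mathbb P_-(A_l^+)+\mathbb P_+(A_l^-)+\frac\eta2\le\frac{\mathbb P(\text{visit } l\text{ occurs with the wrong sign})}{\pi_0}+\frac\eta2.$$

Each wrong sign costs at least $2\tau/(Bn)$. Averaging over $l\le\ell$ and removing the conditioning gives

$$\mathbb E\min\{1,N_q/\ell\}\le\eta+\frac{Bn}{2\tau\pi_0\ell}\,\mathbb E[\text{total penalty at }q].$$

Summing over $q$ proves (B.2).

This settles the case $K=1$. There $M=1$, the code has one word, and $N_q=T$. At horizon $T_0=\lceil n^2/\tau^2\rceil$, inequality (B.2) with $\eta=1/2$ gives $\mathbb ER_{T_0}\ge cn^2/\tau$ for every learner. The same bound follows for longer horizons. For $T<T_0$, restarting a learner $\lceil T_0/T\rceil$ times shows that $\mathbb ER_T\ge cT\tau$. Since $\tau\asymp\epsilon$, the claim follows.

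From now on, $1/c_0\le K\le c_0n/\log(en)$. By decreasing $c_0$, we may assume that $M$, $n$ and $n/K$ exceed any fixed constant.

**Step 3 (The code).** Let $\alpha=a_0^2/16$ and $h_0=\lfloor\alpha n/64\rfloor$. Let $V_1\ge V_2\ge\cdots$ be the ordered values of $V$ on the code. We claim that, for every integer $1\le l\le h_0$, some code with at least $2^l$ words has the following properties.

- **(a)** Any two words differ in at least $n/2$ positions.
- **(b)** If $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\alpha nM/100$, then at most $(nM)^3$ words satisfy $\mathbf 1_a^\top\Gamma\mathbf 1_a>\alpha n$.
- **(c)** With probability at least $0.9$, $V_1-V_{2^{l-1}}\le C_1\sqrt\rho\,l/n$.

Draw at most $2^{h_0}$ independent uniform words. Two of them agree in at least $n/2$ positions with probability at most $2^nM^{-n/2}\le2^{-n}$. Thus (a) holds with probability at least $0.9$.

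For (b), fix $\Gamma$ and let $X(a)=\|\Gamma^{1/2}\mathbf 1_a\|$ for a uniform word $a$. The vector $\mathbf 1_a$ has covariance at most $I/M$, and its mean has squared norm $n/M$. So $\mathbb EX^2\le(\operatorname{tr}\Gamma+n)/M\le\alpha n/50$, and the set $A=\{X\le0.2\sqrt{\alpha n}\}$ has probability at least $1/2$.

Given $a$, write $X(a)=\langle u,\mathbf 1_a\rangle$, where $u=\Gamma^{1/2}u'$ for a unit vector $u'$. Split $u$ into blocks $u_i\in\mathbb R^M$. For every word $a'$,

$$X(a)-X(a')\le\sqrt2\sum_i\|u_i\|\,\mathbf 1\{a_i\ne a_i'\}.$$

Since $\|u\|\le1$, this gives $X(a)\le0.2\sqrt{\alpha n}+\sqrt2\,d_{\rm T}(a,A)$. By Talagrand's inequality, $\mathbb P(X^2>\alpha n/2)\le2e^{-\alpha n/32}$. The probability that $(nM)^3$ of the words have $X^2>\alpha n/2$ is therefore at most

$$\big(2^{h_0+1}e^{-\alpha n/32}\big)^{(nM)^3}\le e^{-(nM)^3}.$$

The admissible matrices have an $\alpha/2$-net in operator norm of size at most $(1+4/\alpha)^{(nM)^2}$. A union bound over this net proves (b) with probability at least $0.9$.

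For (c), let $m(h)$ be the expected maximum of $V$ over $2^h$ independent uniform words, averaged over both the words and $\tilde g$. Dudley's bound on each cluster gives $m(h)-m(0)\le C\sqrt\rho$ for all $h$. By the pigeonhole principle, some multiple $h$ of $l$ satisfies

$$h+l\le h_0,\qquad m(h+l)-m(h)\le C\sqrt\rho\,l/n.$$

Use $2^{h+l}$ words, split into $2^l$ equal groups. The average gap between $V_1$ and a group's maximum has expectation $m(h+l)-m(h)$. At least half of the groups have a gap of at most twice this average. Hence $\mathbb E(V_1-V_{2^{l-1}})\le C\sqrt\rho\,l/n$. Applying Markov's inequality twice shows that the random code satisfies (c) with probability at least $1/2$. Some code therefore has all three properties.

We fix such a code for $l=\lfloor c_2n/K\rfloor$, where $c_2\le\alpha/64$ is chosen next.

**Step 4 (The value of the optimum).** Let $\mathcal F_0$ be generated by $g_0$, $w'$ and the seed. Then $V$ is $\mathcal F_0$-measurable, and $U$ is independent of $\mathcal F_0$. Put $\bar\tau=\tau/\sqrt n$ and

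$$Y=\max_j\big\{V_j+a_0\bar\tau\sqrt{\log j}\big\}-V_1.$$

Recall that $\tau\asymp\sqrt K\epsilon$ and $\sqrt\rho=K\epsilon$. On the event in (c), the choice $j=2^{l-1}$ gives

$$Y\ge(c\sqrt{c_2}-C_1c_2)\,\epsilon=:c_3\epsilon.\tag{B.3}$$

We fix $c_2$ small enough that $c_3>0$.

By (a), $\mathbb E(U(a)-U(a'))^2\ge\bar\tau^2$ for distinct words. Given $\mathcal F_0$, apply Sudakov's inequality and Gaussian concentration to the best $j$ words, where $j$ attains $Y$. With probability at least $0.9$,

$$\max_{\mathcal C}(V+U)\ge V_1+Y-3\bar\tau.\tag{B.4}$$

**Step 5 (The value reached by the learner).** Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $y_1,\dots,y_t$. By (B.1), observing $y_t$ amounts in this filtration to observing $U(a^t)+\xi_t$. Given $\mathcal F_t$, the vector $w$ is therefore Gaussian with covariance

$$I-\Gamma_t:=\Big(I+\frac{\tau^2}{n^2}\sum_{t'\le t}\mathbf 1_{a^{t'}}\mathbf 1_{a^{t'}}^\top\Big)^{-1}.$$

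The matrices $\Gamma_t$ increase with $t$, and $\Gamma_t$ is $\mathcal F_{t-1}$-measurable. A positive definite matrix $P$ satisfies $(P^{-1})_{qq}\ge1/P_{qq}$, so $(\Gamma_T)_{qq}\le\min\{1,\tau^2N_q/n^2\}$.

Since $n^2M/\tau\asymp n^2K^{p-1/2}/\epsilon$, we may assume that $\mathbb ER_T\le cn^2M/\tau$ for a small $c$. Then (B.2) with $\eta=\alpha/2000$ and Markov's inequality show that, with probability at least $0.9$,

$$\operatorname{tr}\Gamma_T\le\alpha nM/100.\tag{B.5}$$

Fix $t\le T$. For each word $a$, let $\zeta(a)$ be the largest $t'\in\{0,\dots,t-1\}$ with $\mathbf 1_a^\top\Gamma_{t'}\mathbf 1_a\le\alpha n$. This is a stopping time, because $\Gamma$ is increasing and predictable. Define $\hat U(a)=\mathbb E[U(a)\mid\mathcal F_{\zeta(a)}]$.

The martingale $\mathbb E[U(a)\mid\mathcal F_{t'}]$ has conditionally Gaussian increments. Up to time $\zeta(a)$, their conditional variances sum to at most $\alpha\bar\tau^2$. Thus $\mathbb P(\hat U(a)>x\mid\mathcal F_0)\le e^{-x^2/(2\alpha\bar\tau^2)}$. For the word of rank $j$, take $x=\frac{a_0}2\bar\tau\sqrt{\log j}+\bar\tau$, which makes this probability at most $e^{-8}j^{-2}$. Since $V_j\le V_1$, we also have $V_j+\frac{a_0}{2}\bar\tau\sqrt{\log j}\le V_1+Y/2$. So, with probability at least $0.9$,

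$$V(a)+\hat U(a)\le V_1+Y/2+\bar\tau\quad\text{for all }a\in\mathcal C.\tag{B.6}$$

Call $a$ *marked* if one of the following holds:

- $\zeta(a)<t-1$ and $\operatorname{tr}\Gamma_{\zeta(a)+1}\le\alpha nM/100$;
- $\zeta(a)=t-1$ and $a=a^t$.

Being marked is $\mathcal F_{\zeta(a)}$-measurable. Apply (b) to the last of $\Gamma_0,\dots,\Gamma_T$ whose trace is at most $\alpha nM/100$. It shows that at most $(nM)^3+1$ words are marked, on every outcome.

Given $\mathcal F_{\zeta(a)}$, the difference $U(a)-\hat U(a)$ is centered Gaussian with variance at most $\bar\tau^2$. The expected number of marked words for which it exceeds $x$ is thus at most $((nM)^3+1)e^{-x^2/2\bar\tau^2}$. As $M\le n^p$, with probability at least $0.9$,

$$U(a)-\hat U(a)\le C\bar\tau\sqrt{\log n}\quad\text{for all marked }a.\tag{B.7}$$

**Step 6 (Conclusion).** With probability at least $1/2$, all five of (B.3)–(B.7) hold. By (B.5), the word $a^t$ is then marked. The regret at step $t$ is at least

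$$\frac Y2-C\bar\tau\sqrt{\log n}\ \ge\ \frac{c_3\epsilon}2-C\epsilon\sqrt{\frac{K\log n}n}\ \ge\ \frac{c_3\epsilon}4,$$

provided that $c_0$ is small. Summing over $t$ gives $\mathbb ER_T\ge c_3T\epsilon/8$. ∎

## C Proof of Theorem 4.3 and Theorem 4.5

Write $n=n_\epsilon$ and $\Lambda=C_0\log T$, where $C_0$ is a large constant. Let $v_e=4^{-e}$, and let $E$ be the first $e\ge0$ with $nv_e\le\epsilon^2$. Let $J=\lceil\log_2(\Lambda/v_E)\rceil$. Since $v_E\ge T^{-d}/4$, a large $C_0$ ensures that $E+1$, $J+2$ and $\log|\mathcal D_J|$ are at most $\Lambda$. For $e<E$, define

$$k_e=\lceil\epsilon^2/v_e\rceil,\qquad s_e=\sqrt{v_ek_e},\qquad u_e=s_e/k_e,\qquad\theta_{e,j}=\max\{1/N,\ \Lambda^72^{j/2}u_e\}.$$

Then $k_e\le2n$ and $s_e\ge\epsilon$. If $k_e\ge2$, then also $s_e\le\sqrt2\,\epsilon$. Let $H_{e,j}(G)$ be the set of heavy cells of level $j$ at threshold $\theta_{e,j}$.

For $\mathcal B\subseteq\mathcal G$, write $\Phi(\mathcal B)=\max_{\mathcal B}f$, with $\Phi(\emptyset)=-\infty$. The current posterior expectations of $f(G)$ and $\Phi(\mathcal B)$ are denoted by $\hat f(G)$ and $\hat\Phi(\mathcal B)$.

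**Algorithm 1 (Container Elimination).** Start from the set $\mathcal G_0\subseteq\mathcal G$ of Lemma C.1 below. For $e=0,\dots,E-1$:

1. Set $\mathcal B=\{G\in\mathcal G_e:\hat f(G)\ge\max_{\mathcal G_e}\hat f-2\Lambda\sqrt{nv_e}\}$.
2. For $j=0,\dots,J$:
   - For $F\in\mathcal D_j^{k_e}$, let $\mathcal B_F=\{G\in\mathcal B:F\in H_{e,j}(G)^{k_e}\}$.
   - Let $\hat{\mathcal T}=\{F:\hat\Phi(\mathcal B_F)\ge\hat\Phi(\mathcal B)-2\Lambda s_e\}$.
   - For $S\in\mathcal S(\hat{\mathcal T})$, let $\mathcal B[S]=\{G\in\mathcal B:H_{e,j}(G)\subseteq S\}$.
   - Choose $S_{e,j}$ to maximize $\hat\Phi(\mathcal B[S])$, and replace $\mathcal B$ by $\mathcal B[S_{e,j}]$. If that set is empty, leave $\mathcal B$ unchanged.
3. Set $\mathcal G_{e+1}=\mathcal B$. While some graph in $\mathcal G_{e+1}$ has posterior variance above $v_e/4$, play one of largest variance.

Afterwards, play a fixed maximizer of $\hat f$ over $\mathcal G_E$.

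**Proof of Theorem 4.5.** We let the algorithm run past the horizon, and charge only its first $T$ steps. At the start of episode $e$, the posterior is Gaussian with variances at most $v_e$ on $\mathcal G_e$.

**Step 1 (Confidence bounds).** Let $\mathcal E$ be the event that both of the following hold:

- at the start of each episode $e\le E$, $|f-\hat f|\le\Lambda\sqrt{nv_e}$ on $\mathcal G_e$;
- in each pass $(e,j)$ of line 2, $|\Phi-\hat\Phi|\le\Lambda s_e$ for $\mathcal B$ and for all nonempty sets $\mathcal B_F$ and $\mathcal B[S]$.

All these sets are determined by the history. There are at most $e^{\Lambda n}$ graphs in $\mathcal G_0$, and at most $e^{3\Lambda k_e}$ sets in each pass. Gaussian concentration under the posterior gives $\mathbb P(\mathcal E^c)\le\Lambda^2e^{-\Lambda}\le T^{-2}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$ to the expected regret. We now work on $\mathcal E$.

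**Step 2 (Loss from commitment).** Line 1 keeps the best graph of $\mathcal G_e$. Every graph it keeps is within $4\Lambda\sqrt{nv_e}$ of that graph.

In a pass of line 2, let $G^\circ$ maximize $f$ on $\mathcal B$. Every $F\in H_{e,j}(G^\circ)^{k_e}$ has $\Phi(\mathcal B_F)=\Phi(\mathcal B)$, and so belongs to $\hat{\mathcal T}$. By Lemma 4.4, $G^\circ$ lies in some $\mathcal B[S]$. Hence the chosen set is nonempty, and $\Phi(\mathcal B)$ falls by at most $2\Lambda s_e$. If $k_e=1$, there is only one container, and nothing is lost. Consequently, at all times,

$$\Phi(\mathcal B)\ge\Phi(\mathcal G_0)-3\Lambda^3\epsilon.\tag{C.1}$$

**Step 3 (Container size).** By (C.1), each $F\in\hat{\mathcal T}$ satisfies

$$\Phi(\mathcal B_F)\ge\Phi(\mathcal B)-4\Lambda s_e\ge\Phi(\mathcal G_0)-\Lambda^4s_e.$$

So $\hat{\mathcal T}$ is contained in the set $\mathcal T$ of Theorem 4.3 for the fixed domain $\mathcal G_0$, with $s=\Lambda^4s_e$ and $k=k_e$. The threshold $\theta_{e,j}$ meets the hypothesis of that theorem. Define

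$$x_e=\min\{N,\ u_e^{-2p/(2p+1)}\}.$$

Then $x_e\ge1$, and $\min\{N,2^{-j/2}/u_e,2^{jp}\}\le x_e$ for every $j$. Lemma 4.4 and Jensen's inequality give

$$\mathbb E\big[|S_{e,j}|\mathbf 1_{\mathcal E}\big]\le\min\{C\Lambda/\theta_{e,j},\ |\mathcal D_j|\}\le C\Lambda x_e.\tag{C.2}$$

**Step 4 (Episode length).** Let $G\in\mathcal G_{e+1}$ and $\theta'=\Lambda^72^{j/2}u_e$. Cells outside $S_{e,j}$ are not heavy for $G$. Their masses are multiples of $1/N$, so they are at most $\theta'$. At most $N$ of these masses are nonzero, and they sum to at most one. Therefore

$$2^{-j}\sum_{Q\in\mathcal D_j\setminus S_{e,j}}\mu_G(Q)^2\le2^{-j}\theta'^2\min\{N,1/\theta',|\mathcal D_j|\}\le C\Lambda^{14}u_e^2x_e.$$

Let $T_e$ be the length of episode $e$, truncated at $T$. Since $u_e^2/v_e=1/k_e$, Lemma C.2 and (C.2) give

$$\mathbb E[T_e\mathbf 1_{\mathcal E}]=\tilde O\big(x_e(1+x_e/k_e)^p/v_e\big).$$

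**Step 5 (Cumulative regret).** The restriction to $\mathcal G_0$, the loss (C.1) and the final phase together cost $\tilde O(T\epsilon)$. Each step of episode $e$ costs at most $4\Lambda\sqrt{nv_e}$ more. Since $v_e^{-1/2}\le\sqrt{k_e}/\epsilon$, it remains to prove

$$\sqrt{nk}\;x\,(1+x/k)^p\le Cn^2K_\epsilon^{p-1/2}\qquad\text{for }k=k_e,\ x=x_e.\tag{C.3}$$

From $u_e\ge\epsilon/k$ we get $x^{1+1/(2p)}\le k/\epsilon$. Together with $k\le2n\le2\epsilon^{-2p}$ and $x\le N$, this gives $x\le2n$.

If $x\le k$, the left side of (C.3) is at most $Cn^2$. Otherwise it is at most $C\sqrt n\,x^{3/2}(x/k)^{p-1/2}$, which we bound in two ways. The inequality $x/k\le2n$ bounds it by $Cn^2\cdot n^{p-1/2}$. The inequality $x/k\le x^{-1/(2p)}/\epsilon$ bounds it by

$$C\sqrt n\,x^{1+1/(4p)}\epsilon^{-(p-1/2)}\le Cn^2\big(n^{-1/(2p)}/\epsilon\big)^{p-1/2}.$$

The smaller of these two bounds is (C.3). ∎

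### C.1 Proofs of Theorem 4.3 and Lemma 4.4

**Proof of Theorem 4.3.** We may assume $\theta\le1$, since otherwise $\mathcal T$ is empty. Take a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. Apply Proposition 3.1(3) at the centers of the level-$j$ cubes. This gives

$$f(G)=f_0(G)+\lambda\sum_{Q\in\mathcal D_j}w_Q\,\mu_G(\phi_Q),\qquad\lambda=c2^{-j/2},\quad\phi_Q\ge\mathbf 1_Q,\quad\sum_Q\phi_Q\le3^d.$$

Condition on $f_0$.

*A dominating measure.* Let $\pi_\Lambda(x)$ equal $(2\pi)^{-1/2}e^{-x^2/2}$ for $|x|\le\Lambda$, and $(2\pi)^{-1/2}e^{\Lambda^2/2-\Lambda|x|}$ otherwise. It dominates the standard normal density, its logarithm is $\Lambda$-Lipschitz, and its integral is at most $1+e^{-\Lambda}$. The product measure $\Pi$ with these factors therefore dominates the law of $w$, and has total mass at most $e$.

*A potential.* For a tuple $F$ of cells, let $\Phi_F(w)$ be the maximum of $f(G)$ over the graphs for which all entries of $F$ are heavy. It is $-\infty$ if there is no such graph. For the empty tuple, $\Phi_\emptyset=\max_{\mathcal G}f$. Put

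$$\beta=k/s,\qquad W_F=e^{\beta(\Phi_F-\Phi_\emptyset)}\in[0,1].$$

Write $FQ$ for $F$ followed by $Q$. We claim that

$$\sum_Q\int W_{FQ}\,d\Pi\le\frac{C\Lambda}\theta\int W_F\,d\Pi.\tag{C.4}$$

Every $F\in\mathcal T$ has $W_F\ge e^{-k}$. Iterating (C.4) thus gives $\mathbb E|\mathcal T|\le e^{k+1}(C\Lambda/\theta)^k$, which proves the theorem.

*Proof of (C.4).* We may assume that $\Phi_F$ is finite. Call $Q$ *cheap* at $w$ if $\Phi_{FQ}(w)\ge\Phi_F(w)-\Lambda/\beta$. A cell that is not cheap has $W_{FQ}\le e^{-\Lambda}W_F$. All such cells together contribute at most $W_F$.

Let $b=2\Lambda/(\beta\lambda\theta)$. The hypothesis on $\theta$ gives $b\le1/\Lambda$. Let $\mathbf e_Q$ be the coordinate vector of $Q$. If $Q$ is cheap at $w$, then

$$\Phi_F(w+b\mathbf e_Q)\ge\Phi_{FQ}(w)+\lambda b\theta\ge\Phi_F(w)+\Lambda/\beta.$$

Set $Z=\Phi_\emptyset+\Phi_F$ and $\chi(t)=Z(w+t\mathbf e_Q)-Z(w)$. Both summands of $Z$ are piecewise affine and nondecreasing in each coordinate. Hence $\chi(b)\ge\Lambda/\beta$, and $W_F(w+t\mathbf e_Q)\ge W_F(w)e^{-\beta\chi(t)}$ for $t\ge0$. It follows that

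$$\beta\int_0^b(W_F\,\partial_QZ)(w+t\mathbf e_Q)\,dt\ \ge\ W_F(w)\big(1-e^{-\beta\chi(b)}\big)\ \ge\ \tfrac12W_{FQ}(w).$$

Integrate this over the points $w$ at which $Q$ is cheap. A shift by $t\le1/\Lambda$ changes the density of $\Pi$ by a factor of at most $e$, so

$$\int W_{FQ}\,\mathbf 1\{Q\text{ cheap}\}\,d\Pi\le2e\beta b\int W_F\,\partial_QZ\,d\Pi.$$

Almost everywhere, each summand of $Z$ has gradient $\lambda(\mu_G(\phi_Q))_Q$ for some graph $G$. Thus $\sum_Q\partial_QZ\le2\cdot3^d\lambda$. Since $\beta b\lambda=2\Lambda/\theta$, summing over $Q$ proves (C.4). ∎

**Proof of Lemma 4.4.** If $\mathcal T$ is empty, take the family $\{\emptyset\}$. Otherwise let $z=|\mathcal T|^{1/k}$, and let $t(F)$ count the members of $\mathcal T$ that begin with $F$. For each $F$ of length less than $k$ with $t(F)>0$, define

$$S_F=\{Q:t(FQ)\ge t(F)/z\}.$$

There are at most $\sum_{i<k}|\mathcal D|^i\le(2|\mathcal D|)^{k-1}$ such sets. Each has at most $z$ elements, because $\sum_Qt(FQ)=t(F)$.

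Suppose that $H^k\subseteq\mathcal T$ and that $H$ lies in no $S_F$. Successively choose $Q_i\in H\setminus S_{Q_1\cdots Q_{i-1}}$ for $i=1,\dots,k$. Every prefix has positive count, since $H^k\subseteq\mathcal T$. Then $1\le t(Q_1\cdots Q_k)<|\mathcal T|/z^k=1$, a contradiction. ∎

### C.2 Helper Lemmas

**Lemma C.1 (Discretization).** There is a deterministic $\mathcal G_0\subseteq\mathcal G$ with $\log|\mathcal G_0|\le\Lambda n$ and $\mathbb E[\Phi(\mathcal G)-\Phi(\mathcal G_0)]\le\Lambda\epsilon$.

*Proof.* Partition $\mathbb S$ into $m\le C\epsilon^{-2p}$ sets $Q$ of diameter at most $\epsilon^2$. Call two graphs equivalent if $\lfloor m\mu_G(Q)/\epsilon\rfloor$ agrees for every $Q$, and keep one graph from each class. There are at most $\min\{m^N,(1+m/\epsilon)^m\}$ classes, which gives the first claim. The rewards of equivalent graphs differ by at most $2\max_Q\operatorname{osc}_Qg+\epsilon\sup|g|$. Dudley's bound gives the second claim. ∎

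**Lemma C.2 (Exploring Inside Containers).** Let $v\in[v_E,1]$, and let $S_j\subseteq\mathcal D_j$ for $0\le j\le J$. Suppose that graphs $G_1,\dots,G_t$, with $t\le T$, satisfy

$$2^{-j}\sum_{Q\in\mathcal D_j\setminus S_j}\mu_{G_i}(Q)^2\le\delta^2\qquad\text{for all }i\le t,\ j\le J.$$

Suppose also that they are played in this order, and that each has posterior variance above $v/4$ when played. Then

$$t=\tilde O\Big(\big(1+\textstyle\sum_j|S_j|\big)(1+\delta^2/v)^p/v\Big).$$

*Proof.* Let $h\ge0$ be the least integer with $2^h\ge\Lambda^2\delta^2/v$. Let $\mathcal I$ consist of all functions in $\Psi_0,\dots,\Psi_{h-1}$ and, for each $j\le J$, the functions in $\Psi_{j+h}$ whose support meets a cell of $S_j$. A cell of level $j$ is covered by $C2^{hp}$ balls of radius $2^{-j-h}$. Hence

$$|\mathcal I|\le C2^{hp}\big(1+\textstyle\sum_j|S_j|\big).$$

Let $\mu=\mu_{G_i}$ and $j\le J$. The support of a function $\psi\in\Psi_{j+h}\setminus\mathcal I$ meets at most $C$ cells of level $j$, none of which is in $S_j$. Since $\mu$ is nonnegative and the supports have bounded overlap,

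$$\sum_{\psi\in\Psi_{j+h}\setminus\mathcal I}\mu(\psi)^2\le C\sum_{Q\notin S_j}\mu(Q)\sum_{\psi\in\Psi_{j+h}}\mu(Q\cap\operatorname{supp}\psi)\le C2^j\delta^2.$$

At every level we also have $\sum_\psi\mu(\psi)^2\le C$. So the functions outside $\mathcal I$ contribute at most

$$C(J+1)2^{-h}\delta^2+C2^{-J}\le Cv/\Lambda$$

to the sum in Proposition 3.1(2) for $\nu=\mu$.

Now apply Proposition 3.1(2) to linear combinations of the $\mu_{G_i}$. The kernel matrix $\mathbf K$ of the $t$ graphs satisfies $\mathbf K\preceq\mathbf K_1+\mathbf K_2$, where both summands are positive semidefinite and

$$\operatorname{rank}\mathbf K_1\le|\mathcal I|,\qquad\operatorname{tr}\mathbf K_1\le Ct,\qquad\operatorname{tr}\mathbf K_2\le Ctv/\Lambda.$$

Splitting the determinant as in [24] gives

$$\log\det(I+\mathbf K)\le|\mathcal I|\log(1+CT)+Ctv/\Lambda.$$

The left side equals $\sum_i\log(1+\varsigma_i^2)$, where $\varsigma_i^2$ is the posterior variance of $f(G_i)$ given only the observations at $G_1,\dots,G_{i-1}$ [5, Lemma 5.3]. Omitting other observations can only increase this variance, so $\varsigma_i^2>v/4$. The left side is therefore at least $tv/8$. For large $C_0$, we conclude that $t\le16|\mathcal I|\log(1+CT)/v$. ∎

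## D Proof of Theorem 4.1

Separating the cases $N\le\epsilon^{-2p}$ and $N>\epsilon^{-2p}$ gives

$$n_\epsilon^2K_\epsilon^{p-1/2}=\min\Big\{N^{p+\frac32},\ N^{\frac32+\frac1{4p}}\epsilon^{-(p-\frac12)},\ \epsilon^{-4p}\Big\}.$$

Let $\epsilon_*\in[T^{-1/2},1]$ be the unique point at which this expression equals $T\epsilon^2$. It is the least of the three solutions obtained from the separate terms. Substituting $p=d-1$ gives $T\epsilon_*=\mathrm{rate}(T,N)$. Theorem 4.5 with $\epsilon=\epsilon_*$ proves the upper bound.

For the lower bound, write $K_*=K_{\epsilon_*}$ and $n=\lfloor n_{\epsilon_*}\rfloor$. Note that $n\le T$ and $K_*\le2n$. Let

$$K=\big\lfloor\min\{K_*,\ c_0n/\log(en)\}\big\rfloor$$

if this number is at least $1/c_0$, and let $K=1$ otherwise. In both cases, $cK_*/\log T\le K\le K_*$.

Put $\vartheta=(K/K_*)^{(2p-1)/4}$ and $\epsilon=c_0\vartheta\epsilon_*$. Since $n(K_*\epsilon_*)^{2p}\le1$, Theorem 4.2 applies. Both terms of its minimum are at least $c\vartheta T\epsilon_*$, and $\vartheta\ge c(\log T)^{-(2d-3)/4}$.

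Finally, if $N\ge T^{\frac{d-1}{2d-1}}$, then $\epsilon_*=T^{-1/(4d-2)}$ and $K_*=1$, so that $\vartheta=1$. ∎
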